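# Byzantine Mirror Descent: The Price of Faults in Every Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic convex optimization over an arbitrary convex domain with $m$ machines, an $\alpha$-fraction of which are Byzantine. Alistarh, Allen-Zhu and Li showed that in Euclidean geometry the faults cost about $\alpha^2/\varepsilon^2$ extra samples per machine. In a geometry where online learning needs $N$ samples, their test costs $\alpha^2N$, so machines beyond the first $1/\alpha^2$ are wasted.

We prove that the true price does not depend on the geometry: a one-pass algorithm needs only $\widetilde O(N/m+\alpha^2/\varepsilon^2)$ samples per machine. We then determine how much computation this takes. With $q$ calls to an optimization oracle for the domain, the worst-case price is $\widetilde\Theta(\alpha^2/\varepsilon^2+\alpha^2N/\log q)$. Faults therefore create a gap between statistics and computation that is invisible in the Euclidean case. For $\ell_p$ balls and the spectral-norm ball, we reach the optimal rate in polynomial time.

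## 1 Introduction

The difficulty of a learning problem depends on its geometry. On a Euclidean ball, $N\approx\varepsilon^{-2}$ stochastic gradients give accuracy $\varepsilon$. With gradients bounded in the dual norm, one needs $N\approx\varepsilon^{-p}$ on a high-dimensional $\ell_p$ ball with $p>2$, $N\approx d/\varepsilon^2$ on the cube, and $N\approx r/\varepsilon^2$ on the spectral-norm ball of $r\times r$ matrices. These are the problems for which many machines are most useful.

Alistarh, Allen-Zhu and Li [2] settled the Euclidean case with Byzantine machines: each machine needs about $\frac1{m\varepsilon^2}+\frac{\alpha^2}{\varepsilon^2}$ samples, apart from an optimization term. Their formula has two readings.

- RELATIVE PRICE: faults cost $\alpha^2N$. Their algorithm suggests this, because it allows each machine the deviation of one honest machine.
- ABSOLUTE PRICE: faults cost $\alpha^2/\varepsilon^2$. Their lower bound suggests this, because it is one-dimensional.

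The readings coincide in Euclidean space. Elsewhere they decide whether a constant fraction of faults limits the benefit of distribution to a constant factor. We show that the second reading is correct statistically, and that the first is correct for efficient black-box algorithms.

### 1.1 The Model

We minimize a convex function $f=\mathbb E_{F\sim\mathcal D}[F]$ over a convex set $\mathcal X$. The sample functions $F$ need not be convex. A good machine answers a query $x$ with $\nabla F(x)$ for a fresh sample. As in [2], Byzantine machines may collude and see all messages up to and including the current iteration. They do not see future samples or future coins of the master.

We assume $\alpha\le\frac12-\gamma$ for a fixed $\gamma>0$, on which constants may depend. We write $T$ for the number of samples per machine. For smooth $f$, the master queries all machines in each of $T$ iterations. For nonsmooth $f$, it queries one random machine in each of $mT$ iterations. The lower bounds hold for any protocol.

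### 1.2 Our Results

Let $R(n)$ be the sequential Rademacher complexity of the geometry. Up to constants, it is the optimal regret over $n$ rounds without faults. In this overview, we scale gradients so that each changes a linear function by $O(1)$ across $\mathcal X$.

> **Theorem 1** (informal). *In every geometry,* `ByzantineMD` *achieves error*
> $$\widetilde O\Big(\frac{R(mT)}{mT}+\frac{\alpha}{\sqrt T}\Big).$$
> *The same bound holds for average regret against changing functions, where both terms are necessary in every geometry.*

For a fixed $f$, the second term is always necessary. The first is necessary whenever online learning is optimal without faults, as it is in the examples above [1, 20]. In those examples,
$$T=\widetilde\Theta\Big(1+\frac Nm+\frac{\alpha^2}{\varepsilon^2}\Big).$$
On the $\ell_p$ ball, for instance, the price of faults drops from $\alpha^2/\varepsilon^p$ to $\alpha^2/\varepsilon^2$. For smooth $f$, Theorem 4.2 gives a geometry-free price in parallel time as well, up to terms of order $1/\varepsilon$.

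> **Theorem 2** (informal). *Consider geometries with $R(n)=O(\sqrt{kn})$, and let $N=k/\varepsilon^2$. A filter making $O(m^{s+1}T)$ linear optimization calls over $\mathcal X$ achieves*
> $$T=\widetilde O\Big(1+\frac Nm+\frac{\alpha^2N}{s}+\frac{\alpha^2}{\varepsilon^2}\Big).$$
> *Conversely, an algorithm that accesses $\mathcal X$ through $q$ convex minimizations needs $T=\Omega(\alpha^2N/\log q)$ on some such domain, even for linear $f$.*

Without faults, the hard instances are solved by one oracle call. With faults, beating $\alpha^2N$ by a polynomial factor requires superpolynomially many calls.

> **Theorem 3** (informal). *The rate of Theorem 1 is achievable in polynomial time on every $\ell_p$ ball, $1\le p\le\infty$, and on the spectral-norm ball.*

| result | price of faults (samples per machine) | computation |
|---|---|---|
| test each machine, as in [2] | $\widetilde O(\alpha^2N)$ | $\mathrm{poly}(m,T)$ calls |
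| Theorem 4.1 | $\widetilde O(\alpha^2/\varepsilon^2+\alpha^2N/s)$ | $O(m^{s+1}T)$ calls |
| Theorem 5.1 ($\ell_p$, spectral norm) | $\widetilde O(\alpha^2/\varepsilon^2)$ | polynomial time |
| Theorem 6.1 | $\Omega(\alpha^2/\varepsilon^2)$ | unlimited |
| Theorem 6.2 | $\Omega(\alpha^2N/\log q)$ | $q$ calls |

Table 1: Cost beyond the fault-free term $\widetilde O(1+N/m)$.

### 1.3 Our Techniques and Algorithms

The accumulated noise of one good machine can have norm $R(T)\gg\sqrt T$. A test of single machines therefore lets every Byzantine machine move that far in a common direction. Good machines, however, deviate in *different* directions. When $R(n)\approx\sqrt{kn}$, no $s$ of them deviate in one direction by much more than $\sqrt{kT/s}+\sqrt T$. Our filter looks for coalitions that violate this bound.

Three obstacles arise.

- The noise is an adaptively generated martingale in a general norm, and we need a union bound over coalitions. A value-function argument gives a tail bound in which the geometry enters only additively.
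- A coalition is found after its gradients have been used, and its members may leave at different times. We audit every dyadic time interval and charge the damage one scale at a time.
- Enumerating coalitions is slow. A persistent bias correlates the two halves of an interval, whereas honest noise does not. Grothendieck inequalities find such correlations efficiently.

For the computational lower bound, we hide the optimum as an extra vertex of a known convex body. Honest data lead the oracle to this vertex. Byzantine machines cancel that signal, so the vertex stays hidden until the algorithm effectively guesses a coalition.

### 1.4 Related Work

**Byzantine optimization.** Our two running statistics and the permanent removal of machines come from [2]. That paper allows every $\alpha<1/2$. Later work treats nonconvex objectives [3, 15], acceleration [11] and matrix updates [18]. We know of no earlier first-order method whose price of faults is independent of the geometry.

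**Untrusted batches.** This is the closest line of work. Qiao and Valiant [21] found the error $\alpha/\sqrt T$ for learning discrete distributions, independently of the alphabet size. Efficient algorithms followed [8, 13], and Jain and Orlitsky [12] extended the statistical result to VC classes. Konstantinov et al. [16] pay $\alpha$ times the complexity of one source.

These results are noninteractive and rest on uniform convergence, as does the analysis of Byzantine gradient descent in [26]. For convex losses, uniform convergence costs the ambient dimension [10]. That is affordable on the cube, but not in our other examples.

**Robust estimation.** Condition 3.1 below is a form of resilience [25]. Semidefinite relaxations appear in the filters of [13, 25]. Our correlation test is a relative of the comparison of variances within and between batches in [13]. Kane et al. [14] analyze an online Euclidean filter by a recursive decomposition related to our dyadic one.

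**Computation and statistics.** Conditional gaps are known for robust sparse estimation [6], and subset enumeration gives time–sample tradeoffs in sparse PCA [9]. Hiding a vertex from an oracle is a classical device [7]. Our lower bound is unconditional, but applies only to oracle algorithms.

### 1.5 Roadmap

Section 2 gives definitions and the tail bound. Section 3 analyzes the filter, and Section 4 applies it to optimization. Section 5 gives the polynomial-time filter. Section 6 contains the lower bounds.

## 2 Preliminaries

### 2.1 Geometry and Regret

Let $\mathcal X,\mathcal G\subset\mathbb R^d$ be compact and convex, with $\mathcal G=-\mathcal G$. Define
$$\|g\|_{\mathcal X}=\max_{x,x'\in\mathcal X}\langle g,x-x'\rangle,\qquad W=\max_{g\in\mathcal G}\|g\|_{\mathcal X}.$$

**Definition 2.1.** $R(k)=\sup\mathbb E\|\sum_{j\le k}\epsilon_jv_j\|_{\mathcal X}$. Here the $\epsilon_j$ are independent uniform signs, and each $v_j\in\mathcal G$ is any function of $\epsilon_1,\dots,\epsilon_{j-1}$.

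**Fact 2.2** ([23]; see also [24]). *Some deterministic online learner guarantees $\max_{x\in\mathcal X}\sum_{t\le k}\langle g_t,x_t-x\rangle\le2R(k)$ for all $g_1,\dots,g_k\in\mathcal G$. No learner has worst-case expected regret below $R(k)/2$.*

**Fact 2.3.** *If $k\le n$, then $R(k)/\sqrt k\le2R(n)/\sqrt n$.*

*Proof.* Repeat each $v_j$ for a block of $h=\lfloor n/k\rfloor\ge n/(2k)$ steps. Branch on the sign of the block's sum of signs, breaking ties by its first sign. The magnitudes of these sums are independent of their signs and have mean at least $\sqrt{h/2}$. Jensen's inequality gives $R(n)\ge\sqrt{h/2}\,R(k)$. $\square$

Throughout, $n=mT$ and $\Lambda=\log(20mn^2/\delta)$, where $\delta\in(0,1)$ is the failure probability. We let $\rho$ be any known number with
$$R(k)\le\rho\sqrt k\quad\text{for all }k\le n.$$
Thus $\rho\ge W$, and $\rho=2R(n)/\sqrt n$ is allowed. The sets $\mathsf{good}$ and $\mathsf{bad}$ are fixed in advance, with $|\mathsf{bad}|\le\alpha m$.

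### 2.2 Useful Inequalities

We use Freedman's inequality in the following form. If martingale differences are bounded by $M$ and their conditional variances sum to at most $v$, their sum exceeds $\sqrt{2vu}+\frac23Mu$ with probability at most $e^{-u}$.

The next lemma is in the spirit of [22].

**Lemma 2.4.** *Let $Y_1,\dots,Y_k\in\mathcal G$ be adapted, with $k\le n$ and $\Pr[Y_j\ne0\mid\text{past}]\le p$. Put $\bar Y_j=Y_j-\mathbb E[Y_j\mid\text{past}]$. Let $w_j\in\mathcal X-\mathcal X$ be predictable, and let $\mu\ge pk$ and $u>0$. Except with probability $3e^{-u}$, if at most $\mu$ of the $Y_j$ are nonzero, then*
$$\max\Big\{\Big|\sum_j\langle\bar Y_j,w_j\rangle\Big|,\ \Big\|\sum_j\bar Y_j\Big\|_{\mathcal X}\Big\}\le3\sqrt\mu\,(\rho+W\sqrt u).$$
*The bound on the second quantity alone fails with probability at most $e^{-u}$.*

*Proof.* If $u>\mu$, the triangle inequality gives the bound $2\mu W$, which suffices. Assume $u\le\mu$.

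Let $V_r(y)=\sup\mathbb E\|y+2\sum_{j\le r}\epsilon_jv_j\|_{\mathcal X}$, with the supremum of Definition 2.1. This function is convex and 1-Lipschitz for $\|\cdot\|_{\mathcal X}$. For all $v\in\mathcal G$,
$$V_{r+1}(y)\ge\tfrac12V_r(y+2v)+\tfrac12V_r(y-2v).$$
In particular $V_{r+1}\ge V_r$. Put $p'=\min\{2p,1\}$ and $U_r=\mathbb E\,V_{\mathrm{Bin}(r,p')}$.

Condition on the past and let $Y_j'$ be an independent copy of $Y_j$. The difference $Y_j-Y_j'$ is symmetric, lies in $2\mathcal G$, and is nonzero with probability at most $p'$. Hence
$$\mathbb E\,U_{r-1}(y+\bar Y_j)\le\mathbb E\,U_{r-1}(y+Y_j-Y_j')\le U_r(y).$$
So $X_j=U_{k-j}(\bar Y_1+\dots+\bar Y_j)$ is a supermartingale. It starts at $X_0\le2\rho\sqrt{p'k}\le3\rho\sqrt\mu$ and ends at $\|\sum_j\bar Y_j\|_{\mathcal X}$.

The value $X_j$ differs by at most $W\mathbf 1[Y_j\ne0]$ from the predictable value obtained by setting $Y_j=0$. Its centered increments are therefore bounded by $2W$ and have conditional variance at most $pW^2$. By Freedman's inequality, $X_k\le X_0+3W\sqrt{\mu u}$ except with probability $e^{-u}$.

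The increments $\langle\bar Y_j,w_j\rangle$ obey the same two bounds. Apply Freedman's inequality to both tails. $\square$

## 3 CoalitionFilter

This section is deterministic. Consider a vector space with seminorm $\|z\|=\max_{\phi\in\Phi}\phi(z)$, where $\Phi=-\Phi$ is a compact set of linear functionals. In iteration $t\in[K]$, the master sees vectors $Z_{t,1},\dots,Z_{t,m}$ and must estimate an unknown $Z_{t,\star}$.

For an interval $I\subseteq[K]$ and $i\in[m]\cup\{\star\}$, let
$$Z_i^I=\sum_{t\in I}Z_{t,i},\qquad\xi_i^I=Z_i^I-Z_\star^I.$$
For a nonempty set $S$ of machines, $Z_S^I$ and $\xi_S^I$ denote *averages* over $i\in S$. We assume the following for known $a,b,c\ge0$.

**Condition 3.1.** For every interval $I$ and nonempty $S\subseteq\mathsf{good}$,
$$\|\xi_S^I\|\le a\sqrt{|I|/|S|}+b\sqrt{|I|}+c.$$

Fix an integer $1\le s\le\lceil\gamma m\rceil$ and set
$$\theta_I(j)=a\sqrt{|I|/\min\{j,s\}}+b\sqrt{|I|}+c.$$

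The filter keeps an active set $A$. Given $\phi$ and $I$, let $\mathsf{med}$ be the median of the scores $\phi(Z_i^I)$ over $i\in A$, taking the midpoint when $|A|$ is even. A **witness** for $(\phi,I)$ is a set of $2j-1$ active machines, for some $j\le s$, whose scores all exceed $\mathsf{med}+2\theta_I(j)$.

**Algorithm 1** `CoalitionFilter`

1. Set $A\leftarrow[m]$.
2. In iteration $t$, *audit* each dyadic interval $I$ ending at $t$, shortest first:
   - For each nonempty $S\subseteq A$ with $|S|\le s$, find $\phi_S\in\Phi$ maximizing $\phi(Z_S^I-Z_A^I)$.
   - If some $(\pm\phi_S,I)$ has a witness, delete one such witness from $A$ and restart this audit.
3. Set $A_t\leftarrow A$ and output $\widehat Z_t=\frac1{|A_t|}\sum_{i\in A_t}Z_{t,i}$.

There are at most $2K$ audits and $m$ restarts. The filter thus performs at most $(2K+m)m^s$ maximizations over $\Phi$.

### 3.1 Properties of an Audit

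Applying Condition 3.1 to sets of size $j$ shows that, for all $\phi$, $I$ and $j$,
$$\text{fewer than }j\text{ good machines have }\phi(\xi_i^I)>\theta_I(j).\tag{3.1}$$

**Claim 3.2.** *At all times, $|\mathsf{good}\setminus A|\le|\mathsf{bad}\setminus A|$ and $|A\cap\mathsf{good}|\ge2\gamma m$. Moreover, $|\mathsf{med}-\phi(Z_\star^I)|\le\theta_I(s)$ for all $\phi$ and $I$.*

*Proof.* The first inequality holds initially. While it holds, $|A\cap\mathsf{good}|-|A\cap\mathsf{bad}|\ge2\gamma m$. Any half of $A$ then contains at least $\lceil\gamma m\rceil\ge s$ good machines. The bound on the median follows from (3.1) for $\pm\phi$.

Every member of a witness of size $2j-1$ therefore has $\phi(\xi_i^I)>2\theta_I(j)-\theta_I(s)\ge\theta_I(j)$. At most $j-1$ members are good, so deleting the witness preserves the first inequality. $\square$

**Claim 3.3.** *When the audit of $I$ ends, $\|\xi_S^I\|\le25\,\theta_I(|S|)$ for every nonempty $S\subseteq A$.*

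*Proof.* We drop $I$ from the notation. If $\phi$ has no witness, then
$$\text{the }l\text{-th largest score in }A\text{ is at most }\mathsf{med}+2\theta(\lceil l/2\rceil).\tag{3.2}$$
For $l\le|S|$ we have $\theta(\lceil l/2\rceil)\le\sqrt{2|S|/l}\;\theta(|S|)$. Averaging over $l$ shows that, if neither $\phi$ nor $-\phi$ has a witness, then $|\phi(Z_S)-\mathsf{med}|\le6\theta(|S|)$ for all nonempty $S\subseteq A$.

For $|S|\le s$, apply this with $\phi_S$ to both $S$ and $A$ to get
$$\|Z_S-Z_A\|\le12\,\theta(|S|).$$
The same bound holds for larger $S$ by averaging over its subsets of size $s$. Taking $S=A\cap\mathsf{good}$ and using Condition 3.1 gives $\|\xi_A\|\le13\theta(s)$. Add the two bounds. $\square$

### 3.2 Bounding the Accumulated Error

Let $\mathsf{Error}_0=\max_{\tau\le K}\frac1m\|\sum_{i\in\mathsf{good}}\xi_i^{[1,\tau]}\|$. This is the sampling error of a master who knows the good set.

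**Lemma 3.4.** *Under Condition 3.1,*
$$\Big\|\sum_{t\le K}(\widehat Z_t-Z_{t,\star})\Big\|=O\Big(\mathsf{Error}_0+a\sqrt{\tfrac{\alpha K}m}\log(2K)+\alpha\Big(a\sqrt{\tfrac Ks}+b\sqrt K+c\log(2K)\Big)\Big).$$

*Proof.* Let $P_\tau=\sum_{t\le\tau}\sum_{i\in A_t}(Z_{t,i}-Z_{t,\star})$. The vector in the lemma is $\sum_t(P_t-P_{t-1})/|A_t|$. The weights $1/|A_t|$ are nondecreasing and at most $1/(2\gamma m)$. Summation by parts bounds its norm by $\max_\tau\|P_\tau\|/(\gamma m)$.

Fix $\tau$. Let $\tau_i$ be the last $t\le\tau$ with $i\in A_t$, or zero if there is none. Then
$$P_\tau=\sum_{i\in\mathsf{good}}\xi_i^{[1,\tau]}+\sum_{i\in\mathsf{bad}}\xi_i^{[1,\tau_i]}-\sum_{i\in\mathsf{good}\setminus A_\tau}\xi_i^{[\tau_i+1,\tau]}.\tag{3.3}$$
The first sum has norm at most $m\,\mathsf{Error}_0$. Each of the other two involves at most $\alpha m$ machines, by Claim 3.2.

Take either of these two sums. Split each machine's interval into dyadic intervals, at most two of each length. Let $S_I$ be the set of machines that use $I$. For each length $\ell$, there are at most $K/\ell$ dyadic intervals, and $\sum_{|I|=\ell}|S_I|\le2\alpha m$. By Cauchy–Schwarz,
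$$\sum_{|I|=\ell}\sqrt{\ell\,|S_I|}\le\sqrt{2\alpha mK}.\tag{3.4}$$

In the second sum, the members of $S_I$ survived the audit of $I$, so Claim 3.3 applies. In the third, Condition 3.1 applies. In both cases,
$$\Big\|\sum_{i\in S_I}\xi_i^I\Big\|\le25\Big(a\sqrt{\ell|S_I|}+|S_I|\big(a\sqrt{\ell/s}+b\sqrt\ell+c\big)\Big).$$
Sum over $I$ using (3.4). Then sum over the $O(\log 2K)$ lengths, for which $\sum_\ell\sqrt\ell\le4\sqrt K$. $\square$

## 4 ByzantineMD in Arbitrary Geometry

### 4.1 Nonsmooth Case

We allow the objective to change. In iteration $t\in[n]$, the master picks $x_t$ and the adversary picks a differentiable convex $f_t$. The master then draws $i_t\in[m]$ uniformly and receives $y_t$ from that machine. If $i_t$ is good, then $y_t\in\mathcal G$ and has conditional mean $g_t=\nabla f_t(x_t)$. Replies outside $\mathcal G$ are replaced by zero.

`ByzantineMD` takes $x_t$ from any online learner with regret at most $\mathsf{Reg}$ on $n$ vectors from $\mathcal G$. It runs the filter with $K=n$ on
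$$Z_{t,i}=m\,\mathbf 1[i=i_t]\,\big(\langle y_t,x_t-x_1\rangle,\ y_t\big),\qquad\|(v,g)\|=\max\{|v|,\|g\|_{\mathcal X}\}.$$
The target is $Z_{t,\star}=(\langle g_t,x_t-x_1\rangle,g_t)$, and the parameters are
$$a=6\rho\sqrt m,\qquad b=6W\sqrt{m\Lambda},\qquad c=5mW\Lambda.$$
The output has the form $\widehat Z_t=(\langle\hat g_t,x_t-x_1\rangle,\hat g_t)$. The learner receives $2\gamma\hat g_t$, or zero if this is outside $\mathcal G$.

**Theorem 4.1.** *With probability at least $1-\delta$, each machine is queried at most $4\max\{T,\Lambda\}$ times, and*
$$\max_{x\in\mathcal X}\frac1n\sum_{t\le n}\big(f_t(x_t)-f_t(x)\big)=O\Big(\frac{\mathsf{Reg}}n+\frac{\Lambda\rho}{\sqrt{mT}}+\frac{\alpha\rho}{\sqrt{sT}}+\frac{\Lambda^2\alpha W}{\sqrt T}\Big).$$
*If $f_t=f$ for all $t$, this also bounds the error of the average iterate. The filter makes $O(m^{s+1}T)$ linear optimization calls over $\mathcal X$.*

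Two choices of parameters give the results of the introduction.

- With $s=\lceil\gamma m\rceil$, Facts 2.2 and 2.3 make the first three terms $\widetilde O(R(n)/n)$. This is the upper bound of Theorem 1.
- With $\rho=O(W\sqrt k)$, we get the upper bound of Theorem 2. For linear $f$, no online learner is needed. Keep $x_t=x_1$ and minimize $\langle\sum_t\hat g_t,\cdot\rangle$ with one more call. The error is at most $\frac1n\|\sum_t(\hat g_t-g_t)\|_{\mathcal X}$, which the proof bounds.

*Proof of Theorem 4.1.* Call an interval *long* if $|I|\ge m\Lambda$, and *short* otherwise. Let $\mathsf{Event}_S$ say that, in every interval $I$, each machine is drawn at most $4\max\{|I|/m,\Lambda\}$ times. By Freedman's inequality it fails with probability at most $mn^2e^{-\Lambda}=\delta/20$. On this event, *every* machine satisfies $\|\xi_i^I\|\le4\Lambda mW+|I|W\le c$ on short intervals.

For $S\subseteq\mathsf{good}$, the vector $Y_t=\mathbf 1[i_t\in S]y_t$ has conditional mean $\frac{|S|}mg_t$. On a long interval, use Lemma 2.4 with $p=|S|/m$ and $\mu=4|S||I|/m$. Except with probability $3e^{-u}$, $\mathsf{Event}_S$ implies
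$$\Big\|\sum_{i\in S}\xi_i^I\Big\|\le6\sqrt{m|S||I|}\,(\rho+W\sqrt u).\tag{4.1}$$
Take $u=|S|\Lambda$. A union bound over $S$ and $I$ costs $\sum_{j\ge1}3n^2m^je^{-j\Lambda}\le\delta/6$. This gives Condition 3.1.

Next use Lemma 2.4 with $S=\mathsf{good}$, $p=1$, $\mu=|I|$ and $u=\Lambda$. Except with probability $\delta/6$,
$$\Big\|\sum_{i\in\mathsf{good}}\xi_i^I\Big\|\le6m\rho\sqrt{\Lambda|I|}\quad\text{for all }I.\tag{4.2}$$
In particular, $\mathsf{Error}_0\le6\rho\sqrt{\Lambda n}$. Lemma 3.4 now yields
$$\mathsf{Error}:=\Big\|\sum_t(\widehat Z_t-Z_{t,\star})\Big\|=O\big(\Lambda\rho\sqrt n+\alpha\rho\sqrt{mn/s}+\alpha W\sqrt{mn\Lambda}+\alpha mW\Lambda^2\big).$$

Since $|A_t|\ge2\gamma m$, each $2\gamma\hat g_t$ lies in $\mathcal G$. Write $x_t-x=(x_t-x_1)+(x_1-x)$. By convexity,
$$\sum_t\big(f_t(x_t)-f_t(x)\big)\le\sum_t\langle\hat g_t,x_t-x\rangle+2\,\mathsf{Error}\le\frac{\mathsf{Reg}}{2\gamma}+2\,\mathsf{Error}.$$
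Divide by $n=mT$. $\square$

### 4.2 Smooth Case

Now all machines answer in each of $T$ iterations. Good replies $y_{t,i}$ are conditionally independent with mean $g_t=\nabla f(x_t)$. Only the noise is bounded: $y_{t,i}-g_t\in\mathcal G$.

Let $|\cdot|$ be a norm with dual $|\cdot|_*$, in which $f$ is $L$-smooth. Let $\omega$ be differentiable and 1-strongly convex on $\mathcal X$, with range at most $\Delta$ and Bregman divergence $D_\omega$. Let $\nu$ satisfy $\mathbb E|\sum_{j\le k}\epsilon_jv_j|_*\le\nu\sqrt k$ for all $k\le m$ and all $v_j$ as in Definition 2.1. For a Euclidean norm, $\nu=\max_{v\in\mathcal G}|v|$ works.

Put $\sigma=\nu\sqrt\Delta$. Without faults, mini-batch mirror descent has error $O(L\Delta/T+\sigma/\sqrt{mT})$. The ratio $\sigma/W$ can be large: it is of order $\sqrt d$ on the cube and $\sqrt r$ on the spectral-norm ball.

**Theorem 4.2.** *With probability at least $1-\delta$, $T$ iterations produce $\bar x$ with*
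$$f(\bar x)-f(x^*)=O\Big(\frac{L\Delta+\alpha\sigma\Lambda^{3/2}}T+\frac{\Lambda\sigma}{\sqrt{mT}}+\frac{\alpha\sigma}{\sqrt{sT}}+\frac{\alpha W\sqrt\Lambda}{\sqrt T}\Big).$$
*For $s=\lceil\gamma m\rceil$, the third term is absorbed by the second.*

*Proof.* Give $Z_{t,i}$ three components: $\langle y_{t,i},x_t-x_1\rangle$, then $y_{t,i}$, then a sequence of $T$ vectors with $y_{t,i}$ in position $t$ and zeros elsewhere. Define $Z_{t,\star}$ likewise from $g_t$. Use the seminorm
$$\|(v,g,(h_t)_t)\|=\max\Big\{|v|,\ \|g\|_{\mathcal X},\ \big(\Delta\textstyle\sum_t|h_t|_*^2\big)^{1/2}\Big\}.$$
Mirror descent has regret $\nu\sqrt{2\Delta k}$ on $k$ vectors from $\mathcal G$. By Fact 2.2, we may take $\rho=3\sigma$.

Fix an interval $I$ and a set $S\subseteq\mathsf{good}$ of size $j$. Reveal the good samples of each iteration one at a time, before the Byzantine replies. Lemma 2.4 with $p=1$ bounds the first two components of $\sum_{i\in S}\xi_i^I$ by $3\sqrt{j|I|}(\rho+W\sqrt u)$.

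For the third component, let $X_t=|\sum_{i\in S}(y_{t,i}-g_t)|_*^2/(\nu^2j)$. Apply Lemma 2.4 within one iteration, for the norm $|\cdot|_*$. It gives $\Pr[X_t>18(1+u)\mid\text{past}]\le e^{-u}$, and hence $\mathbb E[e^{X_t/54}\mid\text{past}]\le e$. So $\sum_{t\in I}X_t\le54(|I|+u)$ except with probability $e^{-u}$.

Take $u=j\Lambda$ for all $S$, and also $u=\Lambda$ for $S=\mathsf{good}$. With probability at least $1-\delta$, Condition 3.1 holds with $a=9\sigma$, $b=3W\sqrt\Lambda$ and $c=8\sigma\sqrt\Lambda$, and $\mathsf{Error}_0=O(\sigma\sqrt{\Lambda T/m})$. Lemma 3.4 bounds the accumulated error by a known quantity
$$E=O\big(\Lambda\sigma\sqrt{T/m}+\alpha\sigma\sqrt{T/s}+\alpha W\sqrt{\Lambda T}+\alpha\sigma\Lambda^{3/2}\big).$$

Start from $x_1=\arg\min_{\mathcal X}\omega$. Let $\hat g_t$ be the average reply over $A_t$, and let $x_{t+1}$ minimize $\eta\langle\hat g_t,x\rangle+D_\omega(x,x_t)$ over $\mathcal X$. Write $e_t=\hat g_t-g_t$. For $\eta\le1/(2L)$, smoothness, the three-point inequality and Young's inequality give
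$$f(x_{t+1})-f(x^*)\le\frac{D_\omega(x^*,x_t)-D_\omega(x^*,x_{t+1})}\eta-\langle e_t,x_t-x^*\rangle+\eta|e_t|_*^2.$$
The right side sums to at most $\Delta/\eta+2E+\eta E^2/\Delta$. With $\eta=\min\{1/(2L),\Delta/E\}$, this is at most $2L\Delta+4E$. Let $\bar x$ be the average of $x_2,\dots,x_{T+1}$. $\square$

## 5 ByzantineMD in Polynomial Time

A *Grothendieck routine* takes a bilinear form and maximizes it over $(\mathcal X-\mathcal X)^2$ to within a constant factor, returning the pair of points. Polynomial-time routines exist for the cube [4], for $\ell_p$ balls with $p\ge2$ [5], and for the spectral-norm ball [19]. Randomized routines can be repeated to make their failure probability negligible.

We return to the setting of Section 4.1. Here $\widetilde O$ hides powers of $\Lambda$.

**Theorem 5.1.** *There is a polynomial-time filter, making $O(n)$ calls to a Grothendieck routine and to linear optimization, for which with probability at least $1-2\delta$ the average regret is*
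$$\widetilde O\Big(\frac{\mathsf{Reg}}n+\frac\rho{\sqrt{mT}}+\frac{\alpha W}{\sqrt T}\Big).$$

Mirror descent supplies an efficient learner in these geometries [20, 24]. For $p\le2$ we have $\rho=O(W\sqrt{\log 2d})$, so Theorem 4.1 with $s=1$ already suffices. Theorem 3 follows.

The new filter keeps $a,b,c$, sets $s=\lceil\gamma m\rceil$, and audits only long dyadic intervals. Define
$$\mathrm{Cov}_{J,J'}(\phi,\phi')=\sum_{i\in A}\phi(Z_i^J-Z_A^J)\,\phi'(Z_i^{J'}-Z_A^{J'}).$$
To audit $I$, consider $(J,J')=(I,I)$. If the halves of $I$ are long, also consider the pair of halves. For each pair, approximately maximize $\mathrm{Cov}_{J,J'}$ over $\Phi^2$. (When one functional is the scalar coordinate, this is linear optimization.)

If the resulting $(\pm\phi,J)$ or $(\pm\phi',J')$ has a witness, delete it and restart the audit. Witnesses for a given functional are found by sorting. Only witnesses are deleted, so Claim 3.2 still holds.

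### 5.1 Concentration Lemmas

We work on the events from the proof of Theorem 4.1. On a long interval $J$ of length $\ell$, we have $\theta_J(j)=\widetilde O(\sqrt{m\ell}\,(\rho/\sqrt j+W))$. Summing the squares of the sorted scores gives
$$\sum_{i\in S}\phi(\xi_i^J)^2=\widetilde O\big(m\ell\,(\rho^2+|S|W^2)\big)\tag{5.1}$$
in two cases:

- $S\subseteq\mathsf{good}$ and $\phi$ is arbitrary, by (3.1).
- $S\subseteq A$ and $(\pm\phi,J)$ has no witness, by (3.2) and Claim 3.2.

**Lemma 5.2.** *Except with additional probability $\delta$, every dyadic interval with long halves $J,J'$ of length $\ell$ satisfies*
$$\max_{\phi,\phi'}\sum_{i\in\mathsf{good}}\phi(\xi_i^J)\,\phi'(\xi_i^{J'})=\widetilde O\big(m\ell\,(\rho^2+\rho W\sqrt m)\big).$$

*Proof.* Let $J$ be the earlier half. All sums are over good machines.

*Weighted sums.* Let $I\in\{J,J'\}$, and let $\lambda$ be a weight vector determined before $I$ starts. If $\lambda_1\ge\lambda_2\ge\dots\ge0$, padded with a final zero, then
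$$\sum_i\lambda_i\xi_i^I=\sum_j(\lambda_j-\lambda_{j+1})\sum_{i\le j}\xi_i^I,\qquad\sum_j(\lambda_j-\lambda_{j+1})\sqrt j\le\sum_j\frac{\lambda_j}{\sqrt j}\le\sqrt\Lambda\,\|\lambda\|_2.$$
The bound (4.1) holds conditionally on the history before $I$. Apply it to the level sets of the positive and negative parts of a general $\lambda$. Except with probability $3me^{-u}$, $\mathsf{Event}_S$ implies
$$\Big\|\sum_i\lambda_i\xi_i^I\Big\|\le12\sqrt{m\ell\Lambda}\;\|\lambda\|_2\,(\rho+W\sqrt u).\tag{5.2}$$

*The first half.* Let $\mathcal C=\{(\phi(\xi_i^J))_i:\phi\in\Phi\}$. Let $r_0$ be its Euclidean radius, and let $w=\mathbb E_\zeta\|\sum_i\zeta_i\xi_i^J\|$ be its Gaussian width. By (5.1), $r_0^2=\widetilde O(m\ell(\rho^2+mW^2))$.

Apply (5.2) to an independent standard Gaussian vector $\zeta$, and use Markov's inequality over the history. Except with probability $12me^{-u}$, the bound holds for at least three quarters of the Gaussian measure. Also $\Pr[\|\zeta\|_2>2\sqrt m]\le1/4$. The mean of a Gaussian seminorm is at most a constant times its median [17, Ch. 3]. With $u=\Theta(\Lambda)$, we get $w=\widetilde O(\sqrt{m\ell}\,\rho\sqrt m)$.

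*The second half.* Condition on the history through $J$, which fixes $\mathcal C$. We must bound $\max_{\lambda\in\mathcal C}\|\sum_i\lambda_i\xi_i^{J'}\|$.

By Sudakov's inequality [17, Ch. 3], $\mathcal C$ has an $r$-net of size $\exp(O(w^2/r^2))$. Take nets at radii $r_h=2^{-h}r_0$ for $0\le h\le\lceil\log_2m\rceil$, starting with $\{0\}$. Every $\lambda\in\mathcal C$ is a sum of one link per level and a remainder of length at most $r_0/m$. A link at level $h$ has length at most $3r_h$, and there are $\exp(O(w^2/r_h^2))$ possible links.

Apply (5.2) to all of them with $u=\Theta(w^2/r_h^2+\Lambda)$. Level $h$ contributes $\widetilde O(\sqrt{m\ell}\,(\rho r_h+Ww))$. The remainder contributes $\widetilde O(m\ell\rho^2)$, by Cauchy–Schwarz and (5.1). Summing gives the stated bound. Large enough constants in $u$ cover the union over levels and intervals. $\square$

### 5.2 Bounding the Byzantine Contribution

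*Proof of Theorem 5.1.* Put $\Gamma(\ell)=m\ell\,(\rho^2+\rho W\sqrt m+\alpha mW^2)$.

*Step 1: the active mean is accurate.* Consider the end of the audit of a long interval $J$ of length $\ell$. At the pair returned by the routine, Cauchy–Schwarz and (5.1) bound $\mathrm{Cov}_{J,J}$. Since this pair is an approximate maximizer, every $\phi$ satisfies
$$\sum_{i\in A}\phi(Z_i^J-Z_A^J)^2=\widetilde O(Q),\qquad Q=m\ell(\rho^2+mW^2).$$
Comparing $Z_A^J$ with $Z^J_{A\cap\mathsf{good}}$ gives $\|\xi_A^J\|^2=\widetilde O(Q/m)$. Hence $\sum_{i\in A}\phi(\xi_i^J)^2=\widetilde O(Q)$, and this remains true as $A$ shrinks.

For any later active set, split sums as
$$\sum_A=\sum_{\mathsf{good}}-\sum_{\mathsf{good}\setminus A}+\sum_{A\cap\mathsf{bad}}.\tag{5.3}$$
Apply this to $\xi_i^J$. The first part is bounded by (4.2). The other two have norm $\widetilde O(\sqrt{\alpha mQ})$ by Cauchy–Schwarz. Therefore
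$$|A|\,\|\xi_A^J\|^2=\widetilde O(m\ell\rho^2+\alpha Q)=\widetilde O(\Gamma(\ell)).\tag{5.4}$$

*Step 2: Byzantine halves are nearly uncorrelated.* Consider the end of the audit of an interval with long halves $J,J'$ of length $\ell$. We have
$$\mathrm{Cov}_{J,J'}(\phi,\phi')=\sum_{i\in A}\phi(\xi_i^J)\phi'(\xi_i^{J'})-|A|\,\phi(\xi_A^J)\phi'(\xi_A^{J'}).$$
Split the sum by (5.3). Use Lemma 5.2 for the good machines, (5.1) for the deleted good machines, and (5.4) for the last term. Uniformly in $\phi$ and $\phi'$,
$$\Big|\mathrm{Cov}_{J,J'}(\phi,\phi')-\sum_{i\in A\cap\mathsf{bad}}\phi(\xi_i^J)\phi'(\xi_i^{J'})\Big|=\widetilde O(\Gamma(\ell)).$$
At the returned pair, the sum over $A\cap\mathsf{bad}$ is $\widetilde O(\Gamma(\ell))$ by (5.1). So the maximum of $\mathrm{Cov}_{J,J'}$ is $\widetilde O(\Gamma(\ell))$. The display then gives the same bound on the sum over $A\cap\mathsf{bad}$ for *every* pair.

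*Step 3: recursion.* Let $M_I=\max_\phi\sum_{i\in A\cap\mathsf{bad}}\phi(\xi_i^I)^2$, where $A$ is the active set after the audit of $I$. Expand the square of $\phi(\xi_i^J)+\phi(\xi_i^{J'})$. Since $A$ only shrinks, Step 2 gives
$$M_I\le M_J+M_{J'}+\widetilde O(\Gamma(|I|)).$$
If $I$ is long but its halves are short, then $M_I\le4\alpha mc^2=\widetilde O(\Gamma(|I|))$. The function $\Gamma$ is linear and there are $O(\Lambda)$ levels. Thus $M_I=\widetilde O(\Gamma(|I|))$ for every long dyadic $I$.

*Step 4: accumulation.* In the proof of Lemma 3.4, only the second sum of (3.3) used Claim 3.3. Its short intervals contribute $\widetilde O(\alpha mc)$. A long interval contributes at most $\sqrt{|S_I|M_I}$. By (3.4), the long intervals together contribute
$$\widetilde O\big(\sqrt{\alpha m\,\Gamma(n)}\big)=\widetilde O\big(m\sqrt n\,(\rho+\alpha W\sqrt m)\big),$$
where we used $\alpha\rho W\sqrt m\le\rho^2+\alpha^2mW^2$. Hence $\mathsf{Error}=\widetilde O(\rho\sqrt n+\alpha W\sqrt{mn})$. Conclude as in Theorem 4.1. $\square$

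## 6 Lower Bounds

Both proofs use linear sample functions and hand all $mT$ samples to the algorithm at the start. Each machine is made Byzantine independently with probability $\pi=\alpha/10$. By Markov's inequality, at most $\alpha m$ are Byzantine with probability at least $9/10$. An algorithm with success probability $2/3$ must therefore succeed in this experiment with probability at least $0.6$.

### 6.1 Lower Bound for Unlimited Computation

The following is the two-point argument of [2, 21], adapted to bounded gradients.

**Theorem 6.1.** *In any geometry with $W>0$, no algorithm using $T$ samples per machine guarantees error below $\alpha W/(40\sqrt T)$ with probability $2/3$.*

*Proof.* Choose $v\in\mathcal G$ with $\|v\|_{\mathcal X}=W$, and let $\beta=\alpha/(20\sqrt T)$. Let the gradients take values in $\{v,-v\}$ with mean $\pm\beta v$, so that $f_\pm(x)=\pm\beta\langle v,x\rangle$.

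By Pinsker's inequality, the laws $P_\pm$ of a good machine's samples are within total variation $2\beta\sqrt T=\pi$. So $(1-\pi)\max\{P_+,P_-\}$ has mass at most one and is dominated by a probability measure $P$. In either case, Byzantine machines can sample from $(P-(1-\pi)P_\pm)/\pi$. Every machine's data then has law $P$.

The errors of any point for $f_+$ and $f_-$ sum to $\beta W$. In one of the two cases, success therefore has probability at most $1/2$. $\square$

Together with Fact 2.2, this completes Theorem 1.

### 6.2 Lower Bound for Oracle Algorithms

A *convex minimization oracle* takes a convex $\Psi:\mathbb R^d\to\mathbb R$ and returns some minimizer of $\Psi$ over $\mathcal X$. Linear optimization, projection and separation all reduce to it. The algorithm may compute without limit, but can examine $\mathcal X$ only through this oracle.

> **Theorem 6.2.** *Let $k\ge1$, $0<\varepsilon\le\alpha/20$ and $d\ge\max\{4k,5m^2T^2\}$. Let $\mathcal G$ be the unit $\ell_1$ ball. There is a family of symmetric convex bodies $\mathcal X\subseteq[-1,1]^d$, with $W=2$ and $R(j)\le4\sqrt{kj}$ for all $j$, such that the following holds.*
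>
> *Suppose an algorithm uses $T$ samples per machine and $q$ oracle calls. Suppose that, for linear objectives over these bodies, it finds $x\in[-1,1]^d$ with $f(x)\le\min_{\mathcal X}f+\varepsilon$ with probability $2/3$. Then*
> $$T\ge\frac{\alpha^2}{100\,\varepsilon^2}\Big(\frac k{2\log(4q+2)}-1\Big).$$

*Proof.* *The bodies.* For $z\in\{\pm1\}^d$, define
$$\mathcal K=\{x:\|x\|_\infty\le1,\ \|x\|_2\le\sqrt k\},\qquad\mathcal X_z=\mathrm{conv}(\mathcal K\cup\{z,-z\}).$$
We have $\|g\|_{\mathcal X_z}\le2\sqrt k\|g\|_2+2|\langle g,z\rangle|$. Orthogonality of martingale increments gives $R(j)\le2(\sqrt k+1)\sqrt j$.

*The samples.* Draw $z$ uniformly. A sample of machine $i$ is the function $x\mapsto-\chi z_lx_l$. Here $l\in[d]$ is uniform, and $\chi$ is an independent sign with mean $\mu_i$. Good machines have $\mu_i=2\varepsilon$. Byzantine machines have $\mu_i=-2\varepsilon(1-\pi)/\pi\ge-1$. Thus the $\mu_i$ are independent, have mean zero, and lie in an interval of length $20\varepsilon/\alpha$.

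The objective is $f(x)=-2\varepsilon\langle z,x\rangle/d$, which is minimized at $z$. Success requires
$$\langle z,x\rangle\ge d/2\ge\sqrt k\,\|x\|_2.\tag{6.1}$$

*The posterior of $z$.* With probability at least $0.9$, all sampled indices are distinct. Condition on such indices. The observed signs $o_l=\chi_lz_l$ are then uniform and independent of $(\mu,\chi)$. So, given the data, $z_l=o_l\chi_l$ on sampled coordinates, with $\chi$ following its prior law. The other coordinates are independent and uniform.

Let $L_i$ be the indices sampled by machine $i$. Apply Hoeffding's lemma first given $\mu$, and then to the $\mu_i$. For every $h\in\mathbb R^d$,
$$\mathbb E\big[e^{\langle h,z\rangle}\mid\text{data}\big]\le\exp\Big(\frac{\|h\|_2^2}2+\frac{(20\varepsilon/\alpha)^2}8\sum_i\Big(\sum_{l\in L_i}o_lh_l\Big)^2\Big)\le e^{v\|h\|_2^2/2},$$
where $v=1+100T\varepsilon^2/\alpha^2$. Hence any nonzero $h$ determined by the data and the algorithm's coins satisfies
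$$\Pr\big[\langle h,z\rangle\ge\sqrt k\,\|h\|_2\big]\le e^{-k/(2v)}.\tag{6.2}$$

*The oracle.* For each $\Psi$, fix a minimizer $x_\Psi$ over $\mathcal K$. Let the oracle for $\mathcal X_z$ return $x_\Psi$ whenever that is a valid answer.

By optimality over $\mathcal K$, some $g\in-\partial\Psi(x_\Psi)$ has $\langle g,x_\Psi\rangle=\max_{x\in\mathcal K}\langle g,x\rangle$. By duality for the intersection defining $\mathcal K$, there is a decomposition $g=g'+h$ with
$$\max_{x\in\mathcal K}\langle g,x\rangle=\|g'\|_1+\sqrt k\,\|h\|_2.$$
If $|\langle h,z\rangle|\le\sqrt k\|h\|_2$, then $|\langle g,z\rangle|\le\langle g,x_\Psi\rangle$. In that case $x_\Psi$ also minimizes $\Psi$ over $\mathcal X_z$. The vector $h$ depends only on $\Psi$.

*Conclusion.* Simulate the algorithm with the oracle for $\mathcal K$. Its queries and output then depend only on the data and its coins. By (6.2), the real run departs from this simulation with probability at most $2qe^{-k/(2v)}$. The simulated output satisfies (6.1) with probability at most $e^{-k/(2v)}$. Therefore
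$$0.6\le0.1+(2q+1)e^{-k/(2v)}.$$
This gives $v\ge k/(2\log(4q+2))$, as claimed. $\square$

When $\log(4q+2)>k/4$, the lower bound in Theorem 2 already follows from Theorem 6.1. Otherwise it follows from Theorem 6.2. The attack needs no adaptivity: Byzantine machines simply report independent samples from a second distribution.
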